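# CONVEX POLYTOPES AND UNKNOWN SLOPES: THE COST OF LEARNING IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex polytopes with $m$ facets can be learned in polynomial time in each fixed dimension $d$, but the degree of every known polynomial grows with $d$. We show that this is unavoidable under a worst-case hypothesis about module lattices. On the grid $\{1,\dots,m\}^d$, with noise-free examples and unrestricted hypotheses, learning such polytopes requires time $m^{\Omega(\sqrt d/\log d)}$. Learning a union of $m$ parallel slabs, a concept with a *single* unknown slope, requires time $m^{\Omega(d/\log d)}$. Both bounds come from an unconditional quantum reduction that uses number fields of bounded root discriminant.

The same construction gives a second kind of evidence that does not involve lattice problems. A polytope learner whose exponent does not depend on $d$ would learn $s$-term DNF formulas over $N$ variables, nonuniformly, in time $\mathrm{poly}(s)\,2^{\varepsilon N}$ for every $\varepsilon>0$.

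We also give a deterministic algorithm that exactly learns unions of $m$ arbitrarily oriented boxes in $\{1,\dots,n\}^d$ from equivalence queries in time $n^{O(d/\log d)}m^{O(\sqrt d)}$. Under the hypothesis, the optimal exponent for slabs and for boxes is therefore $\Theta(d/\log d)$ when $n=m$.

**Key words.** computational learning, geometric concepts, convex polytopes, fixed dimension, module lattices, class field towers

**AMS subject classifications.** 68Q32, 68Q17, 11H06

## 1. Introduction.

Let $[n]=\{1,\dots,n\}$. Bshouty, Goldberg, Goldman, and Mathias [11] showed that a subset of $[n]^d$ bounded by $m$ hyperplanes can be exactly learned in polynomial time for constant $d$, provided that the learner is told the slopes. They asked what happens, even in fixed dimension, when the slopes are withheld.

Polynomial time is still possible [6], with an exponent that grows with $d$. For an arbitrary concept bounded by $m$ hyperplanes this growth is forced, since there can be about $m^d$ cells to label. For a convex polytope there is no such obstacle, because $O(md\log m)$ random examples suffice to approximate it. Nevertheless, every algorithm for polytopes since that of Blumer et al. [8] has had an exponent that grows with $d$. We ask whether time $f(d)\,\mathrm{poly}(m,\log n)$ is possible for some function $f$.

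Our main result is a reduction indicating that it is not, even if time polynomial in $n$ is allowed. We turn any learner into a quantum algorithm that finds short vectors in *worst-case* module lattices. If that lattice problem needs exponential time (Hypothesis H in section 4), then for every sufficiently large fixed $d$ and for $n=m$:

- convex polytopes with $m$ facets require time $m^{\Omega(\sqrt d/\log d)}$;
- unions of $m$ parallel slabs require time $m^{\Omega(d/\log d)}$.

These bounds apply to PAC learning and to exact learning from equivalence queries, whatever form the hypotheses take. The second bound isolates the price of not knowing a slope. If the common slope of the slabs is known, the learner can project onto a line and use the one-dimensional algorithm of [11], so the exponent is an absolute constant.

Both bounds are close to the truth. Our hard polytopes have inverse polynomial margin, and Patel and Vempala [22] learn such polytopes in time $m^{O(\sqrt d)}$. For slabs, and more generally for unions of arbitrarily oriented boxes, we give an exact learning algorithm with the matching exponent $O(d/\log d)$.

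The idea behind the lower bound is as follows. A linear congruence modulo $q$ describes a family of parallel hyperplanes. We take the congruence in the ring of integers of a number field of large degree $k$, and view it through one real embedding. If the field has bounded root discriminant, a congruence in $\ell$ unknowns involves only $\ell^{O(k)}$ hyperplanes. The geometric dimension depends on $\ell$ alone, while the underlying lattice problem has dimension $\ell k$. We can thus fix $\ell$ and let $k$ grow.

The reduction is unconditional, but Hypothesis H has been studied much less than its analogue for unstructured lattices. For that reason we also give an independent reduction from learning DNF formulas.

Sections 2 and 3 cover the model and earlier results, and section 4 collects the facts we need about fields and lattices. Section 5 contains the geometric construction. We use it for the lower bounds in section 6 and for DNF formulas in section 7. The algorithm appears in section 8, and section 9 lists what remains open.

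## 2. Learning model.

A concept is a subset of $[n]^d$, which we also view as a $\pm1$-valued function. A *slab* with normal $w$ is a set $\{x:\theta\le\langle w,x\rangle\le\theta'\}$. We study three classes, each restricted to the grid.

- $\mathrm{SLAB}(m,n,d)$ consists of the unions of at most $m$ slabs with a common normal.
- $\mathrm{POLY}(m,n,d)$ consists of the intersections of at most $m$ halfspaces.
- $\mathrm{BOX}(m,n,d)$ consists of the unions of at most $m$ boxes, each with its own orientation.

On the grid, BOX contains SLAB and the complements of the concepts in POLY. A learner for given parameters also handles all smaller ones.

In an *equivalence query* [2] the learner proposes a hypothesis. It is told that the hypothesis is correct or is given a misclassified point. An exact learner must reach a correct hypothesis.

A *PAC learner* receives independent labeled examples from an unknown distribution on the grid. For our lower bounds it need only output, with probability $2/3$, a hypothesis of error at most $1/4$.

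A learner runs in time $T$ if it takes at most $T$ steps and its hypotheses can be evaluated in $T$ steps. We place no other restriction on hypotheses. An exact learner that runs in time $T$ gives a PAC learner that runs in time $T^{O(1)}$ [2]. We therefore prove lower bounds for PAC learning and upper bounds for exact learning. When $d$ is fixed, constant factors may depend on $d$, but constants in exponents never do.

## 3. Previous work.

Blumer et al. [8] learn polytopes in fixed dimension by greedy covering, in time $m^{O(d)}$. Exact learning with known slopes is treated in [11], and further classes of axis-parallel boxes in [5]. Ben-David, Bshouty, and Kushilevitz [6] removed the need to know the slopes in constant dimension. Kwek and Pitt [16] learn polytopes in any dimension, given a margin and membership queries at arbitrary real points.

More recently, Alman, Patel, and Servedio [1] gave a subexponential algorithm for functions of few halfspaces. Patel and Vempala [22] learn polytopes with relative margin $\rho$ in time $\mathrm{poly}(m,1/\rho)\exp(O(\sqrt{d\log(1/\rho)\log m}))$.

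Representation-independent hardness for intersections of halfspaces was proved by Klivans and Sherstov [15]. Later results include those of Daniely and Vardi [12], Tiegel [26], and Vardi [28]. The hardness of finding a hidden family of parallel hyperplanes is the subject of Bruna et al. [10]. In all of these results the dimension tends to infinity. One can lower the dimension by raising the modulus [9], but this route leaves an exponent of order at most $d/\log\log m$, which says nothing for fixed $d$. We know of no earlier representation-independent hardness result for polytopes in fixed dimension.

Our proofs borrow several tools.

- The iterative quantum reduction is due to Regev [24]. It was adapted to rings and modules in [18, 17].
- Peikert and Rosen [23] saw that fields of bounded root discriminant improve worst-case to average-case reductions. We need a version in which the modulus and the approximation factor are both independent of the degree, and which supports exponentially many samples.
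- Turning a slab into a halfspace by a quadratic lift is standard [15, 26].
- Projecting such fields into a space of fixed dimension is the method behind the recent disproof of the unit distance conjecture [21]. Saha, Xu, and Ye [25] used it to prove lower bounds for furthest pair, and section 7 is a learning analogue of their reduction.
- Section 8 is an on-line form of the algorithm of Blum, Kalai, and Wasserman [7]. Its distribution-free use goes back to Kalai, Mansour, and Verbin [14].

## 4. Preliminaries.

We write $\|\cdot\|$ for Euclidean length. For a lattice $\Lambda$, we write $\Lambda^*$ for its dual and $\lambda_i(\Lambda)$ for its successive minima.

### 4.1. Number fields.

Let $K$ be a totally real number field of degree $k$, with embeddings $\sigma_1,\dots,\sigma_k$ and ring of integers $\mathcal O$. We identify $\alpha\in K$ with $(\sigma_1(\alpha),\dots,\sigma_k(\alpha))$ and multiply vectors of $\mathbb R^k$ coordinatewise. Then $\mathcal O$ is a lattice, $\mathcal O\subseteq\mathcal O^*$, and $\mathcal O^*$ is closed under multiplication by $\mathcal O$. We put $\mathcal O_q=\mathcal O/q\mathcal O$.

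DEFINITION 1. *For an integer $D\ge2$, the field $K$ is $D$-bounded if $D\mathcal O^*\subseteq\mathcal O$.*

The discriminant $[\mathcal O^*:\mathcal O]$ of a $D$-bounded field divides $D^k$. Hence $\mathcal O$ has covolume at most $D^{k/2}$, and $\mathcal O_q$ is a product of fields for every prime $q>D$.

There is a fixed $D$ for which $D$-bounded fields of every degree $k=2,4,8,\dots$ exist. Indeed, by the Golod–Shafarevich theorem [13], some real quadratic field has an infinite tower of totally real unramified quadratic extensions. If $D$ is its discriminant, every field in the tower has $\mathcal O^*=(\sqrt D)^{-1}\mathcal O$. The tower can also be chosen so that one fixed rational prime splits completely in all of its fields (see [27]).

LEMMA 1. *Let $K$ be $D$-bounded and let $c\ge1$.*

(a) *A nonzero element $\alpha$ of an ideal $J\subseteq\mathcal O$ has $\|\alpha\|_1\ge k[\mathcal O:J]^{1/k}$ and $\|\alpha\|\ge\sqrt k\,[\mathcal O:J]^{1/k}$.*

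(b) *At most $(2c+1)^k$ elements of $\mathcal O$ have $\|\alpha\|_1\le ck$. The same bound holds for $\|\alpha\|\le c\sqrt k$.*

(c) *A nonzero $\alpha\in\mathcal O$ with $\|\alpha\|_1\le ck$ has $|\sigma_1(\alpha)|\ge(2c)^{-k}$.*

(d) *Every point of $\mathbb R^k$ is within distance $D\sqrt k/2$ of $\mathcal O$.*

*Proof.* We have $\prod_j|\sigma_j(\alpha)|=[\mathcal O:\alpha\mathcal O]\ge[\mathcal O:J]$. The arithmetic–geometric mean inequality and $\|\alpha\|_1\le\sqrt k\|\alpha\|$ give (a).

By (a), the open $\ell_1$-balls of radius $k/2$ around the points of $\mathcal O$ are disjoint. Comparing volumes gives (b).

In (c), the other $k-1$ coordinates have product at most $(2c)^{k-1}$ in absolute value, while the product of all $k$ is at least 1.

For (d), the covering radius is at most $k/(2\lambda_1(\mathcal O^*))$ by Banaszczyk's transference theorem [4], and $\lambda_1(\mathcal O^*)\ge\sqrt k/D$ by (a). ∎

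A closest point of $\mathcal O$ can be computed in time $2^{O(k)}$ [19]. The elements of length at most $c\sqrt k$ can be listed in time $(2c)^{O(k)}$, since each is the shortest member of its class modulo any integer greater than $2c$.

### 4.2. Module lattices.

A *module lattice of rank $\ell$* over $K$ will mean a lattice $L=B\mathcal O^\ell$, where $B$ is an invertible $\ell\times\ell$ matrix over $K$. It lies in $(\mathbb R^k)^\ell=\mathbb R^N$, where $N=\ell k$.

For $v,y\in(\mathbb R^k)^\ell$ let $v\cdot y=\sum_i v_iy_i\in\mathbb R^k$. The $j$th coordinate of $v\cdot y$ is $\langle v^{(j)},y^{(j)}\rangle$, where $v^{(j)}\in\mathbb R^\ell$ is the part of $v$ belonging to $\sigma_j$. The dual lattice is $L^*=\{y:B^Ty\in(\mathcal O^*)^\ell\}$.

The problem $\gamma$-SIVP asks for $N$ linearly independent vectors of $L$ of length at most $\gamma\lambda_N(L)$. Its input is $B$ together with the multiplication table of a basis of $\mathcal O$. We take the input length to be polynomial in $N\log D$. As usual, we describe algorithms over the reals, with polynomially many bits of precision understood. The problem can be solved exactly in time $2^{O(N)}$ [19].

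HYPOTHESIS H. *There are constants $D$ and $\delta>0$ with the following property. For every sufficiently large fixed $\ell$, no quantum algorithm solves $\ell^4$-SIVP on all rank-$\ell$ module lattices over $D$-bounded fields in time $O(2^{\delta\ell k})$.*

The approximation factor here is a constant, independent of $k$, and this matters. Block reduction for modules [20] with blocks of rank $b$ costs $2^{O(bk)}$, and over these fields it should reach a factor of roughly $(bD)^{O(\ell/b)}$. By that estimate, the factor $\ell^4$ needs $b=\Omega(\ell)$, in agreement with the hypothesis, whereas factors that grow with $k$ need not be hard. We do not use the estimate in any proof.

A continuous Gaussian of *width* $r$ has density proportional to $\exp(-\pi\|x\|^2/r^2)$. In dimension at most $N$, its length exceeds $r\sqrt N$ with probability at most $2^{-N}$. For a lattice coset $C$, let $\mathcal G(C,r)$ be the distribution on $C$ proportional to the same function.

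We use four results of Regev [24] about an $N$-dimensional lattice $\Lambda$, with the error terms given by his proofs. Put $\eta(\Lambda)=\sqrt N/\lambda_1(\Lambda^*)$.

**(G1)** Let $r\ge2\eta(\Lambda)$. All cosets $C$ of $\Lambda$ have the same Gaussian mass at width $r$, up to a factor $1\pm O(2^{-N})$. A sample from $\mathcal G(C,r)$ plus an independent continuous Gaussian of width $r$ is within statistical distance $O(2^{-N})$ of a continuous Gaussian of width $\sqrt2\,r$ [24, Lemma 2.11, Claims 3.8 and 3.9].

**(G2)** Let $r\ge2\eta(\Lambda)$. Except with probability $2^{-\Omega(N)}$, a set of $N^2$ samples from $\mathcal G(\Lambda,r)$ spans $\mathbb R^N$ and contains no vector longer than $r\sqrt N$ [24, Lemma 2.5, Corollary 3.16].

**(G3)** If $r>2^{2N}\lambda_N(\Lambda)$, then $\mathcal G(\Lambda,r)$ can be sampled in polynomial time with error $2^{-\Omega(N)}$ [24, Lemma 3.2].

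**(G4)** Let $\rho<\lambda_1(\Lambda^*)/2$. Suppose that an oracle returns the closest vector of $\Lambda^*$ for every point within distance $\rho$ of $\Lambda^*$. Then a polynomial-time quantum algorithm samples $\mathcal G(\Lambda,\sqrt N/(\sqrt2\rho))$ with error $2^{-\Omega(N)}$ [24, Lemma 3.14].

## 5. Encoding a congruence with one slope.

Fix a $D$-bounded field of degree $k$ and integers $p,q\ge2$. Let

$$H=(pq^2D^2)^k. \tag{5.1}$$

We map $\mathcal O_q^p$ into two grids whose dimensions depend only on $p$.

Given $a\in\mathcal O_q^p$, lift each $a_i$ to a shortest representative $\tilde a_i\in\mathcal O$, breaking ties by a fixed rule. By Lemma 1(d), $\|\tilde a_i\|\le qD\sqrt k/2\le H$. Let

$$u(a)=(\sigma_1(\tilde a_1),\dots,\sigma_1(\tilde a_p))\in\mathbb R^p.$$

Let $u'(a)$ be the vector of all $p(p+3)/2$ monomials of degree one or two in the coordinates of $u(a)$. Put $Q=4H^6$. Define $\varphi(a)$ and $\psi(a)$ by rounding each coordinate of $Qu(a)$ and $Qu'(a)$, respectively, to the nearest integer.

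All resulting coordinates have absolute value at most $4H^8$. After a fixed translation, which we suppress, they lie in $[H^9]$. Both maps can be computed in time $H^{O(1)}$.

LEMMA 2. *For every $s\in\mathcal O_q^p$ and every $E\subseteq\mathcal O_q$ there are concepts $g\in\mathrm{SLAB}(H,H^9,p)$ and $g'\in\mathrm{POLY}(H,H^9,p(p+3)/2)$ such that, for all $a\in\mathcal O_q^p$,*

$$a\cdot s\in E\iff\varphi(a)\in g\iff\psi(a)\in g'.$$

*Every point $\psi(a)$ is at distance at least $1/2$ from each hyperplane defining $g'$.*

*Proof.* The case $s=0$ is trivial, so assume that $w=u(s)$ is nonzero. Let $c=pq^2D^2/4$ and $A=\{\alpha\in\mathcal O:\|\alpha\|_1\le ck\}$. By the Cauchy–Schwarz inequality, $\alpha(a)=\sum_i\tilde a_i\tilde s_i$ belongs to $A$ for every $a$. It reduces to $a\cdot s$ modulo $q$, and

$$\langle w,u(a)\rangle=\sigma_1(\alpha(a)).$$

By Lemma 1(b), $|A|\le H$. The numbers $\theta_\alpha=\sigma_1(\alpha)$, for $\alpha\in A$, have absolute value at most $ck\le H$. By Lemma 1(c), any two of them differ by at least $(4c)^{-k}=1/H$.

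Since $\|w\|_1\le H^2$, the number $\langle w,\varphi(a)\rangle/Q$ is within $1/(4H)$ of $\theta_{\alpha(a)}$. Thus the slab $|\langle w,x\rangle/Q-\theta_\alpha|\le1/(2H)$ contains $\varphi(a)$ exactly when $\alpha(a)=\alpha$. Let $g$ be the union of these slabs over the $\alpha\in A$ whose residues lie in $E$.

For the polytope, fix $\alpha\in A$ and expand

$$(\langle w,u(a)\rangle-\theta_\alpha)^2=\theta_\alpha^2+\langle w_\alpha,u'(a)\rangle,\qquad\text{where }\|w_\alpha\|_1\le2H^3+H^4\le2H^4.$$

This quantity is 0 if $\alpha(a)=\alpha$ and is at least $1/H^2$ otherwise. Replacing $u'(a)$ by $\psi(a)/Q$ changes it by at most $1/(4H^2)$. Hence the halfspace

$$\theta_\alpha^2+\langle w_\alpha,x\rangle/Q\ge1/(2H^2)$$

excludes $\psi(a)$ exactly when $\alpha(a)=\alpha$. The distance from $\psi(a)$ to its boundary is at least $Q/(4H^2\cdot2H^4)=1/2$. Let $g'$ be the intersection of these halfspaces over the $\alpha\in A$ whose residues lie outside $E$. ∎

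## 6. Using a learner to find short lattice vectors.

Fix a $D$-bounded field of degree $k$ and a rank $\ell\ge2$, and let $N=\ell k$. Put $\beta=4D^2\ell$ and choose a prime $q$ with $10\beta^2<q\le20\beta^2$. Define $H$ by (5.1) with $p=\ell+1$, and set

$$m=H^9=(\ell D)^{O(k)}. \tag{6.1}$$

Throughout this section we assume a time-$T$ PAC learner for either $\mathrm{SLAB}(m,m,\ell+1)$ or $\mathrm{POLY}(m,m,(\ell+1)(\ell+4)/2)$. We stop the learner, and any evaluation of its hypothesis, after $T$ steps, whatever data it is given.

### 6.1. Solving noisy congruences.

DEFINITION 2. *A source with secret $s\in\mathcal O_q^\ell$ produces independent pairs $(a,b)$, where $a$ is uniform in $\mathcal O_q^\ell$ and $b=a\cdot s+\epsilon\bmod q$. The error $\epsilon\in\mathcal O$ is independent of $a$. It has a fixed, unknown distribution supported on $\|\epsilon\|\le\beta\sqrt k$.*

LEMMA 3. *The secret of any source can be found in time $(Tm)^{O(1)}$ with probability at least $1-2^{-N}$.*

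*Proof.* The ring $\mathcal O_q$ is a product of at most $k$ fields, which we can find by exhaustive search. Fix one factor $I$, regarded as an ideal. It suffices to find the component of $s$ in $I$.

We claim that some $\nu\in I$ has no representative of length at most $2\beta\sqrt k$. Suppose otherwise, and let $J\subseteq\mathcal O$ be the preimage of $I$. Lemma 1(b) gives $|I|\le(4\beta+1)^k$. Lemma 1(a), applied to a short representative of a nonzero element of $I$, gives $[\mathcal O:J]\le(2\beta)^k$. Then

$$q^k=|I|\,[\mathcal O:J]\le(10\beta^2)^k,$$

contrary to the choice of $q$. We find such a $\nu$ by exhaustive search.

Now generate labeled examples as follows. Draw $(a,b)$ from the source. With equal probability, output $(a,b)$ with label $+1$ or $(a,b+\nu)$ with label $-1$.

Let $E$ be the set of residues that have a representative of length at most $\beta\sqrt k$. By the choice of $\nu$, the sets $E$ and $E+\nu$ are disjoint. So an example is positive exactly when its product with $(-s,1)$ lies in $E$. By Lemma 2, applying $\varphi$ or $\psi$ gives noise-free examples of a concept in the learner's class. We run the learner repeatedly and test its hypotheses on fresh examples. This yields a predictor $h$ whose accuracy is at least $2/3$.

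To test a guess $\gamma\in\mathcal O_q$ for the coordinate $s_i$, we modify the source. For each pair, draw a uniform $z\in I$, add $z$ to $a_i$, and add $z\gamma$ to $b$. The new vector $a'$ is uniform and independent of $(z,\epsilon)$, and

$$b'=a'\cdot s+\epsilon+z(\gamma-s_i).$$

We form labeled examples from the modified source as before. There are two cases.

- If $\gamma$ and $s_i$ have the same component in $I$, the last term vanishes. The distribution is unchanged, so $h$ has accuracy at least $2/3$.
- Otherwise the last term is uniform in $I$. Since $\nu\in I$, positive and negative examples then have the same distribution, so $h$ has accuracy exactly $1/2$.

Sampling distinguishes these cases. Over all choices of $I$, $i$, and $\gamma$ there are at most $k\ell q^k\le m$ tests. Using $O(N+\log m)$ repetitions at each step gives the stated success probability. ∎

### 6.2. Decoding the dual lattice.

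Let $L=B\mathcal O^\ell$ be any module lattice, and put

$$r_0=2q\sqrt N/\lambda_1(L^*)=2\eta(qL).$$

We use Gaussian samples from $L$ to turn a point close to $L^*$ into a source. One difficulty is that its offset from $L^*$ may be concentrated in a few embeddings, in which case the error would too often be large. We correct this by multiplying by a small element of $\mathcal O$, which we can afford to guess.

LEMMA 4. *Let $r\ge r_0$. Suppose that we are given $(Tm)^{O(1)}$ samples from $\mathcal G(L,r)$ and a point $t=y+e$ with $y\in L^*$ and $\|e\|\le\sqrt{2N}/r$. Then $y$ can be found in time $(Tm)^{O(1)}$, except with probability $(Tm)^{O(1)}2^{-N}$.*

*Proof.* Let $\tau=2\sqrt{D\ell}$. Call an offset $e$ *balanced* if $r\|e^{(j)}\|\le\tau$ for every $j$. We first show how to find $y$ from $y+e$ for any balanced $e$. Such an offset has length at most $\tau\sqrt k/r<\lambda_1(L^*)/2$.

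Take a sample $v=Bz$ from $\mathcal G(L,r)$ and a continuous Gaussian $f\in\mathbb R^k$ of width $\tau$. Output

$$a=z\bmod q,\qquad b=\lfloor D(v\cdot t+f)\rceil\bmod q,$$

where $\lfloor\cdot\rceil$ denotes the closest point of $\mathcal O$. The vector $s=DB^Ty$ lies in $\mathcal O^\ell$, and $D(v\cdot y)=z\cdot s$. Therefore

$$b=a\cdot s+\epsilon\bmod q,\qquad\text{where }\epsilon=\lfloor D(v\cdot e+f)\rceil.$$

Because $e$ is balanced, $f$ has the same distribution as $w\cdot e+f'$. Here $w\in\mathbb R^N$ is a continuous Gaussian of width $r$, and $f'$ has independent Gaussian coordinates of widths $(\tau^2-r^2\|e^{(j)}\|^2)^{1/2}$.

Given $a$, the vector $v$ is a Gaussian sample from a coset of $qL$. By (G1), up to statistical distance $O(2^{-N})$, the vector $a$ is uniform and $v+w$ is an independent continuous Gaussian of width $\sqrt2\,r$. In that case $(v+w)\cdot e+f'$ is independent of $a$ and has independent Gaussian coordinates of width at most $\sqrt2\,\tau$. Except with probability $2^{-N}$, Lemma 1(d) then gives

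$$\|\epsilon\|\le D\sqrt2\,\tau\sqrt N+D\sqrt k/2\le\beta\sqrt k.$$

Each pair is thus within distance $O(2^{-N})$ of a pair from one fixed source, and Lemma 3 finds $s\bmod q$.

Let $\tilde s\in\mathcal O^\ell$ be a lift of this residue, and let $D'$ be an integer inverse of $D$ modulo $q$. Then $y_0=D'B^{-T}\tilde s$ lies in $L^*$ and is congruent to $y$ modulo $qL^*$. So $(t-y_0)/q$ is a new instance, with the balanced offset $e/q$. After $N$ such steps the offset is shorter than $2^{-N}\lambda_1(L^*)/2$. Babai's algorithm [3] then finds the closest vector, and undoing the steps gives $y$.

It remains to treat an arbitrary $e$ with $\|e\|\le\sqrt{2N}/r$. Put

$$c_j=\max\{1,\ r\|e^{(j)}\|/\sqrt{2\ell}\}.$$

Then $\sum_jc_j^2\le2k$, so $\prod_jc_j\le2^{k/2}$. The box defined by $|x_j|\le\sqrt{2D}/c_j$ has volume at least $2^kD^{k/2}$. By Minkowski's theorem it contains a nonzero $\mu\in\mathcal O$. Now $\mu t=\mu y+\mu e$, where $\mu y\in L^*$ and $\mu e$ is balanced.

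We do not know $\mu$, but $\|\mu\|\le\sqrt{2Dk}$, so there are only $D^{O(k)}$ candidates. For each one we decode $\mu t$ and divide by $\mu$. We accept a result if it lies in $L^*$ and is within $\sqrt{2N}/r$ of $t$. Only $y$ can pass this test, because $\sqrt{2N}/r<\lambda_1(L^*)/2$. ∎

### 6.3. Analysis.

THEOREM 1. *Let $K$ be a $D$-bounded field of degree $k$, let $\ell\ge2$, and let $m=(\ell D)^{O(k)}$ be as in* (6.1). *Suppose that $\mathrm{SLAB}(m,m,\ell+1)$ or $\mathrm{POLY}(m,m,(\ell+1)(\ell+4)/2)$ is PAC learnable in time $T$. Then a quantum algorithm solves $(1280D^5\ell^3)$-SIVP on every rank-$\ell$ module lattice over $K$ in time $(Tm)^{O(1)}$. The implied constants are absolute.*

*Proof.* We may assume that $Tm\le2^{cN}$ for a small absolute constant $c>0$, since otherwise the exact algorithm of [19] already runs in time $(Tm)^{O(1)}$. Errors of the form $(Tm)^{O(1)}2^{-\Omega(N)}$ are then exponentially small.

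Suppose that we have a batch of $(Tm)^{O(1)}$ samples from $\mathcal G(L,r)$, where $r\ge r_0$. Repeat the decoder of Lemma 4 polynomially many times, with independent samples and coins. The queries made in (G4) have polynomial length. By a union bound, except with probability $2^{-N}$, the fixed samples and coins give an oracle that is correct on all possible queries within distance $\rho=\sqrt{2N}/r$ of $L^*$.

Using this oracle in (G4) produces samples from $\mathcal G(L,r/2)$. The oracle can be reused, so we obtain a new batch of the same size in time $(Tm)^{O(1)}$.

Basis reduction gives a number $\tilde\lambda$ between $\lambda_N(L)$ and $2^N\lambda_N(L)$. We start at width $2^{3N}q\tilde\lambda$, using (G3), and halve the width $5N$ times. Among all batches that span $\mathbb R^N$, we choose one whose longest vector is shortest, and output $N$ independent vectors from it.

Since $1\le\lambda_1(L^*)\lambda_N(L)\le N$ [4], one of the widths lies in $[r_0,2r_0)$. Every halving up to that point is valid, and the errors add. By (G2), the output vectors have length at most

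$$2r_0\sqrt N=4qN/\lambda_1(L^*).$$

Finally, let $y$ be a shortest nonzero vector of $L^*$. Some $v\in L$ with $\|v\|\le\lambda_N(L)$ is not orthogonal to $y$. Then $D(v\cdot y)$ is a nonzero element of $\mathcal O$. By Lemma 1(a) and the Cauchy–Schwarz inequality,

$$k/D\le\|v\cdot y\|_1\le\lambda_N(L)\lambda_1(L^*).$$

The approximation factor is therefore at most $4q\ell D\le1280D^5\ell^3$. ∎

COROLLARY 2. *Assume Hypothesis H. There is a constant $c>0$ such that, for every sufficiently large fixed $d$,*

(a) *$\mathrm{POLY}(m,m,d)$ cannot be learned in time $O(m^{c\sqrt d/\log d})$;*

(b) *$\mathrm{SLAB}(m,m,d)$ and $\mathrm{BOX}(m,m,d)$ cannot be learned in time $O(m^{cd/\log d})$.*

*Both statements hold for PAC learning and for exact learning from equivalence queries.*

*Proof.* Take $\ell=\lfloor\sqrt d\rfloor-1$ in (a) and $\ell=d-1$ in (b). For large $d$, the dimension required by Theorem 1 is at most $d$, and $1280D^5\ell^3\le\ell^4$. A learner running in time $O(m^\gamma)$ would therefore solve $\ell^4$-SIVP in time $O(2^{C(\gamma+1)k\log\ell})$, for a constant $C$ independent of $d$. Hypothesis H forces $C(\gamma+1)\log\ell>\delta\ell$. ∎

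Much less than Hypothesis H is needed to exclude time $f(d)\,\mathrm{poly}(m,n)$. It is enough that no single constant $C$ allows time $O(2^{Ck\log\ell})$ for all large $\ell$.

By Lemma 2, part (a) holds even if every example is promised to lie at distance at least $1/2$ from each defining hyperplane. The relative margin is then at least $1/(2m\sqrt d)$, so the algorithm of [22] takes time $m^{O(\sqrt d)}$. For this promise problem the exponent is determined up to a factor $O(\log d)$.

Theorem 1 also applies to more familiar fields. The real subfield of degree $k$ of a power-of-two cyclotomic field is $2k$-bounded. Suppose that SIVP with polynomial approximation factors needs quantum time $2^{\Omega(N)}$ on modules over these fields. Then polynomial-time learning fails for slabs in dimension $\omega(\log\log m)$, and for polytopes in dimension $\omega((\log\log m)^2)$. It is the boundedness of $D$ that brings the dimension down to a constant.

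## 7. A reduction from DNF formulas.

The next result uses Lemma 2 but no hypothesis about lattices.

THEOREM 3. *Suppose that there is a constant $\gamma$ such that, for every fixed $d$, either $\mathrm{POLY}(m,n,d)$ or $\mathrm{BOX}(m,n,d)$ is PAC learnable in time $O((mn)^\gamma)$. Then, for every $\varepsilon>0$, DNF formulas with $s$ terms over $N$ variables are PAC learnable in time $O(s^\gamma2^{\varepsilon N})$, given the description of one number field for each $N$ as advice.*

*Proof.* Use a tower of $D$-bounded fields in which a fixed prime $p_0$ splits completely. Fix a large $\ell$, and let $q$ be the least power of $p_0$ exceeding $\ell$. For large $N$, choose the field whose degree $k$ satisfies $2N\le\ell k<4N$. Then $\mathcal O_q\cong(\mathbb Z/q\mathbb Z)^k$, so a vector in $\mathcal O_q^\ell$ is an $\ell\times k$ array of residues. Assign a position in this array to each of the $2N$ literals.

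Encode an assignment by the $0/1$ array $a$ that marks its false literals. Encode a term by the $0/1$ array $b$ that marks the literals it contains. Each component of $a\cdot b$ counts the false literals of the term in one column, and this count is at most $\ell<q$. So the term is satisfied exactly when $a\cdot b=0$.

Apply Lemma 2, with $p=\ell$, to each term. Under $\varphi$ the formula becomes a union of at most $sH$ slabs, and hence a concept in BOX. Under $\psi$ its negation becomes a polytope with at most $sH$ facets. The dimensions depend only on $\ell$, and $H=2^{O(N\log\ell/\ell)}$. The total time is $O(s^\gamma H^{O(\gamma+1)})$, which meets the bound once $\ell$ is large enough. ∎

In particular, such a learner would learn functions of $\varepsilon N$ unknown variables in time $2^{O(\varepsilon N)}$ under every distribution. Exhaustive search takes time $2^{\Theta(\varepsilon\log(1/\varepsilon)N)}$, and we know of no algorithm that removes the logarithmic factor.

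## 8. Learning oriented boxes using only equivalence queries.

We now match the exponent in Corollary 2(b). For $\xi\in\mathbb R^d$ let $\chi_\xi(x)=\exp(2\pi i\langle\xi,x\rangle)$. A function on the grid has *weight* at most $A$ if it is a finite sum $\sum_\xi c_\xi\chi_\xi$ with $\sum_\xi|c_\xi|\le A$. Weight is subadditive and submultiplicative.

LEMMA 5. *Fix $d$. For every $g\in\mathrm{BOX}(m,n,d)$ there is a real function $G$ of weight $O(m\log^{2d}n)$ such that $g(x)G(x)\ge1$ on the grid.*

*Proof.* By Cramer's rule, a halfspace on the grid can be written as $F(x)\ge0$, where $F$ is affine with integer coefficients and $|F(x)|\le W=(dn)^{O(d)}$ on the grid. The Fourier coefficients of an interval in $\mathbb Z/(2W+1)\mathbb Z$ have absolute sum $O(\log W)$. Substituting $F(x)$ shows that the indicator of a halfspace has weight $O(\log n)$.

The indicator of a box is a product of $2d$ such indicators. Let $G(x)$ be twice the number of target boxes containing $x$, minus 1. ∎

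Let $A$ be an integer bound on this weight. Divide the coordinates into $t$ blocks, each of size at most $\lceil d/t\rceil$. An *item of level $j$* is a pair $(v,b)$, where $b=\pm1$ and $v\in\mathbb Z^d$ vanishes on the first $j$ blocks. For $j<t$, the *key* of the item is the restriction of $v$ to block $j+1$. Put

$$P_0=1,\qquad S_j=6A^2P_j^3,\qquad P_{j+1}=P_jS_j.$$

For each level $j<t$ and each key, the algorithm keeps an *open pile* of fewer than $S_j$ items. All piles start empty. The algorithm is shown in Figure 1, where all collections are multisets.

```
EXPAND(x, b)
  X_0 ← {(x, b)}
  For j = 0 to t−1
      X_{j+1} ← {(v − v', c·c') : (v, c) in X_j, and (v', c') in the
                 open pile of level j that has the key of v}
  Return X_0, ..., X_t

LEARN-UNKNOWN-SLOPES
  Repeat
      Let h(x) be the sign of the sum of the signs in the last
          multiset of EXPAND(x, +1), with sign(0) = +1
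      If the equivalence query on h succeeds, return h
      Let x be the counterexample and b = −h(x) its label
      X_0, ..., X_t ← EXPAND(x, b)
      For j = 0 to t−1
          Add each item of X_j to the open pile for its key
          Close each pile of level j with at least S_j items,
              and open an empty pile in its place
```

FIG. 1. *Exact learning of unions of oriented boxes from equivalence queries.*

### 8.1. Analysis.

THEOREM 4. *For every fixed $d\ge16$,* LEARN-UNKNOWN-SLOPES *with $t=\lfloor\frac14\log_2d\rfloor$ exactly learns $\mathrm{BOX}(m,n,d)$ in time $n^{O(d/\log d)}m^{O(\sqrt d)}$. The same bound holds for $\mathrm{SLAB}(m,n,d)$ and $\mathrm{POLY}(m,n,d)$.*

*Proof.* By induction, $|X_j|\le P_j$, and the vectors of level $j$ have coordinates at most $2^jn$ in absolute value. Each level therefore has at most $J=(2^tn+1)^{\lceil d/t\rceil}$ keys.

Suppose that the algorithm receives $M=JP_t$ counterexamples $(x,b)$. We derive a contradiction. By Lemma 5, the sum of $bG(x)$ over these counterexamples is at least $M$. Hence some $\xi$ satisfies $|\sum b\chi_\xi(x)|\ge M/A$.

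Give an item $(v,c)$ the value $c\chi_\xi(v)$. Let $Z_j$ be the total value of the multisets $X_j$ computed for the $M$ counterexamples. Thus $|Z_0|\ge M/A$. We show that $|Z_j|\ge M/A$ implies $\operatorname{Re}Z_{j+1}\ge M$.

The items of level $j+1$ correspond to the pairs of level-$j$ items that entered the same pile in different rounds. If the two items have values $z$ and $z'$, the new item has value $z\overline{z'}$. Let $z_\Pi$ be the total value of a pile $\Pi$, open or closed, and let $z_{\Pi,i}$ be the part added in round $i$. Then

$$2\operatorname{Re}Z_{j+1}=\sum_\Pi|z_\Pi|^2-\sum_{i=1}^M\sum_\Pi|z_{\Pi,i}|^2.$$

The double sum is at most $MP_j^2$. The number of piles of level $j$ is at most $J+MP_j/S_j\le2MP_j/S_j$. By the Cauchy–Schwarz inequality, the first sum is at least

$$\frac{|Z_j|^2S_j}{2MP_j}\ge\frac{MS_j}{2A^2P_j}=3MP_j^2.$$

So $\operatorname{Re}Z_{j+1}\ge M$, and by induction $\operatorname{Re}Z_t\ge M$.

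On the other hand, every item of level $t$ has $v=0$, so its value is its sign. The signs produced by EXPAND$(x,b)$ are $b$ times those produced by EXPAND$(x,+1)$. Since $b=-h(x)$, the signs in $X_t$ have sum at most 0 in every round. Thus $Z_t\le0$, a contradiction.

The algorithm therefore stops after fewer than $JP_t$ counterexamples, and its running time is polynomial in $JP_t$. For fixed $d$ we have $J=O(n^{\lceil d/t\rceil})$ and

$$P_t=(6A^2)^{(4^t-1)/3}\le(6A^2)^{\sqrt d}.$$

This gives the stated bound. The other two classes follow by inclusion and complementation. ∎

## 9. Concluding remarks.

Under Hypothesis H, no algorithm learns convex polytopes in time $f(d)\,\mathrm{poly}(m,n)$. When $n=m$, withholding a single slope raises the optimal exponent from an absolute constant to $\Theta(d/\log d)$.

The main question left open is whether the fixed-dimension bounds follow from the exponential hardness of unstructured lattice problems. Our proof depends on the module structure to keep the number of hyperplanes small.

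The lower bounds do not cover learners with membership queries. Such queries help in the continuous setting [16], and it would be interesting to know whether queries confined to the grid can remove the dependence of the exponent on $d$.

Finally, Theorem 4 is polynomial in $n$ rather than in $\log n$. We do not know whether time $(m\log n)^{o(d)}$ is possible for unions of oriented boxes, or even for convex polytopes without a margin.
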